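# Subtraction-free evaluation of entire D-finite functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chevillard and Mezzarobba evaluate $\operatorname{Ai}(x)$, $x>0$, as a quotient of two series with nonnegative coefficients, but the recurrence that generates the numerator contains a subtraction and is unstable. We ask when subtractions can be eliminated from the recurrences too. For an entire D-finite function $y$, positive on $(0,\infty)$, we give a necessary and sufficient condition for $y$ to be a quotient of two entire series generated by linear recurrences with nonnegative matrices of rational functions. Apart from a restriction on finite singularities, $y$ must dominate the solutions of its minimal differential equation, in a precise sense, in a sector about the positive axis. Thus $\operatorname{Ai}+\varepsilon\operatorname{Bi}$ is such a quotient for every $\varepsilon>0$, while $\operatorname{Ai}$ is not. We also show that, for every nonzero entire D-finite $F$, forward recurrence on the coefficients of $F\cdot\operatorname{Ai}$ amplifies generic initial errors, measured term by term, by at least $\exp(\frac43x^{3/2})$, up to a power of $x$.

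---

A series with nonnegative terms can be summed in floating-point arithmetic with hardly any loss of accuracy, provided that the terms themselves are accurate. When the Taylor coefficients of a function $y$ have both signs, one may therefore look for an *auxiliary series* $F$ such that $F$ and the *modified series* $G=Fy$ are better behaved, and return $G(x)/F(x)$.

The model case is $y=\operatorname{erf}$, $F=e^{x^2}$ [1]. Both coefficient sequences then satisfy $(n+2)u_{n+2}=2u_n$, and no subtraction occurs anywhere. Gawronski, Müller and Reinhard [2] showed how the growth of $y$ in the complex plane can guide the choice of $F$. Following them, Chevillard and Mezzarobba [3] treated $y=\operatorname{Ai}$ with $F(x)=\operatorname{Ai}(e^{2\pi\mathrm i/3}x)\operatorname{Ai}(e^{-2\pi\mathrm i/3}x)$. Their series $F$ and $G=\sum g_nx^{3n}$ have nonnegative coefficients. However, $(g_n)$ is a minimal solution of
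$$(n+1)(n+2)(3n+4)(3n+5)\,g_{n+2}=10(n+1)^2g_{n+1}-g_n,\tag{1}$$
so they run the recurrence backwards, by Miller's method. They suggest that this minimality might have a general cause.

Would a better $F$ have removed the minus sign from (1)? More generally, *which functions can be evaluated the way $\operatorname{erf}$ is, with no subtraction in either the sums or the recurrences?* In this article, we answer this question for entire D-finite functions, that is, entire solutions of linear differential equations with polynomial coefficients. The answer can be read from the solutions of the minimal equation of $y$ (Theorem 1), and it is negative for $\operatorname{Ai}$. Theorem 2 makes this failure quantitative: an entire D-finite auxiliary series can move the cancellation from the sum into the forward recurrence, but cannot reduce it by more than a power of $x$.

The closest earlier results concern constant coefficients. Berstel [4] and Soittola [5] characterized the sequences generated by a constant nonnegative matrix. O'Cinneide [6] solved the analogous problem for differential systems by means of invariant polytopes; see also [7], [8]. For polynomial coefficients, Ibrahim and Salvy [9] construct invariant cones, including polyhedral ones, for recurrences of Poincaré type with a unique simple dominant eigenvalue. We know of no earlier necessary and sufficient condition with polynomial coefficients. Ours needs no simplicity or genericity assumption, and it accounts for all auxiliary series at once.

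We use O'Cinneide's theorem and borrow two ideas from this literature. Cones built on regular polygons handle complex exponents, as in [9]. A polygon cannot turn inside itself without shrinking, as in Dmitriev and Dynkin [10].

The plan is as follows. Section I states the criterion. Sections II to IV prove that it is necessary, and Sections V and VI construct $F$ and $G$ when it holds. Section VII deals with forward instability.

## I. The criterion

**Notation 1.** We write $\theta=x\,d/dx$. Inequalities between matrices are entrywise. A real matrix is *Metzler* if its off-diagonal entries are nonnegative. For a nonzero entire D-finite $f$, we let $V_f$ be the space of complex solutions, near $+\infty$, of its homogeneous equation of minimal order over $\mathbb C(x)$. The constants $C$ and $\delta>0$ may change from line to line.

**Definition 1.** A series $f=\sum f_nx^n$ with all $f_n\ge0$ is *subtraction-free* if, for $n\ge n_0$, the coefficient $f_n$ is the first coordinate of a vector $v_n$ such that
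$$v_{n+1}=A(n)\,v_n,\qquad v_{n_0}\ge0,\tag{2}$$
where $A$ is a matrix of real rational functions, finite and nonnegative at all integers $n\ge n_0$. We denote by $\mathcal S$ the set of entire subtraction-free series.

After increasing $n_0$, the entries of $A$ are quotients of polynomials in $n-n_0$ with nonnegative coefficients. For $x>0$, the first $N$ terms can then be generated and summed using only additions, multiplications and divisions of nonnegative numbers. Each step adds $O(1)$ to the relative error counters [11], so $\log_2N+O(1)$ guard bits suffice. We shall see that $\mathcal S$ is closed under sums and products. Hence any formula built from members of $\mathcal S$ with $+$, $\times$ and $/$ reduces to a single quotient.

**Theorem 1.** *Let $y$ be entire, D-finite, and positive on $(0,\infty)$. Then $y=G/F$ with $F,G\in\mathcal S$ if and only if the following conditions hold.*

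**(A)** *The elements of $V_y$ extend meromorphically to the Riemann surface of the logarithm, with no pole on $(0,\infty)$, and the origin is at worst a regular singular point of the minimal equation.*

**(B)** *There are $\delta>0$, $\lambda\in\mathbb R$ and a real polynomial $Q$ in a root of $z$ such that every $\tilde y\in V_y$ satisfies*
$$\tilde y(z)=e^{Q(z)}z^\lambda\bigl(\pi_{\tilde y}(\log z)+O(|z|^{-\delta})\bigr),\qquad z\to\infty,\ |\arg z|\le\delta,$$
*where $\pi_{\tilde y}$ is a polynomial, $\pi_y\ne0$, and $\deg\pi_{\tilde y}\le\deg\pi_y$.*

*When they hold, one can take $F=\sum_nc_{pn}x^n$, where $p\ge1$ is an integer and $\sum c_nt^n=q(t)e^{P(t)}$ for some polynomials $q,P$ with nonnegative coefficients.*

In other words, if any subtraction-free formula exists, there is one that closely resembles the formula for $\operatorname{erf}$. Here are some examples.

- Airy's equation is irreducible, so it is the minimal equation of $\operatorname{Ai}+\varepsilon\operatorname{Bi}$. Both conditions hold for $\varepsilon>0$, and (B) fails for $\varepsilon=0$. Likewise, (B) holds for $\operatorname{erf}$ and fails for $\operatorname{erfc}$.
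- The sine integral is positive and tends to $\pi/2$, and all solutions of its equation are bounded at $+\infty$. Yet (B) fails, because $\operatorname{Si}$ is unbounded on neighbouring rays. Dominance on the axis alone is not enough.
- The function $\sinh(x-1)/(x-1)$ satisfies (B) but not (A).

## II. Positive systems

We first translate Definition 1 into differential terms. A *positive system* is a system
$$\theta Z=(A_0+A_1x+\dots+A_sx^s)\,Z\tag{3}$$
with $A_0$ Metzler and $A_1,\dots,A_s\ge0$. We need O'Cinneide's theorem ([6]; see also [7, Theorem 3]). It is usually stated for probability densities, and the version below follows on multiplying by a decaying exponential and normalizing.

**Lemma 1.** *Let $h$ be a real exponential polynomial, positive on $(0,\infty)$, whose Laplace transform has only one pole of maximal real part. Then this transform equals $a(sI-S)^{-1}b$, with $S$ Metzler and $a,b\ge0$.*

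**Proposition 1.** *The set $\mathcal S$ consists of the coordinates of those entire solutions of positive systems that have nonnegative Taylor coefficients. It is closed under products and nonnegative linear combinations.*

*Proof.* Let $\mathcal S'$ be the set of these coordinates. It contains the monomials, and tensor products of systems show that it is closed under products. If $\theta Z=AZ$ is positive and $c\ge0$ is a constant row, we can adjoin $f=cZ$ through the equation $\theta f=-\mu f+c(A+\mu I)Z$, with $\mu$ large. So $\mathcal S'$ is closed under nonnegative combinations. If $f\in\mathcal S'$ has valuation greater than $m$, we can also adjoin $U=\sum f_nx^n/(n-m)$, since $\theta U=mU+f$.

Equation (3) gives $Z_n=(nI-A_0)^{-1}\sum_{k\ge1}A_kZ_{n-k}$ for large $n$. The resolvent of a Metzler matrix is nonnegative for large $n$, so $\mathcal S'\subset\mathcal S$.

Conversely, let $f\in\mathcal S$ be given by (2). We may assume that $f$ is not a polynomial, and that each entry of $A$ is either zero or positive for all $n\ge n_0$. Draw an edge $j\to i$ of weight $\deg A_{ij}\in\mathbb Z$ whenever $A_{ij}\neq0$. Discard the coordinates that are eventually zero, and then those from which no path leads to the first coordinate.

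Every remaining cycle has negative weight. Indeed, a cycle through $i$ of length $l$ and nonnegative weight would give $v_{n+l,i}\ge\delta v_{n,i}$ for all $n\ge n_0$, and $f$ would not be entire. A long path consists of a simple path and many cycles, so for some $k$ all paths of length $k$ have negative weight. Thus $v_n=R(n)v_{n-k}$ for large $n$, where each nonzero entry of the rational matrix $R$ is eventually positive and tends to $0$.

Such an entry $r(s)$ is the Laplace transform of an exponential polynomial $h$. For some $d\ge1$ and $t_0>0$, we have $h(t)\ge\delta t^{d-1}$ on $(0,t_0]$, and $|h(t)|\le Ce^{Ct}$ for all $t\ge0$. The function $sr(s)/(s-K)$ is the transform of
$$h_K(t)=h(t)+K\int_0^te^{K(t-u)}h(u)\,du.$$
This is positive on $(0,t_0]$. For $t\ge t_0$ and large $K$,
$$e^{-Kt}h_K(t)\ge\delta K^{1-d}-Ce^{-Kt_0}>0.$$
Take for $K$ a large multiple of $k$. Then $K$ is the only rightmost pole, and Lemma 1, applied to each entry, yields
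$$\frac{s}{s-K}\,R(s)=D(sI-S)^{-1}D',\qquad S\text{ Metzler},\quad D,D'\ge0.$$

Set $w_n=n(n-k)\cdots(n-K+k)\,v_n$, so that $w_n=D(nI-S)^{-1}D'w_{n-k}$. For large $N>K$, the series $Z=\sum_{n\ge N}(nI-S)^{-1}D'w_{n-k}\,x^n$ is entire and has nonnegative coefficients. It satisfies
$$\theta Z=(S+x^kD'D)\,Z+\sum_{N\le n<N+k}D'w_{n-k}\,x^n.$$
Adjoining the monomials on the right turns this into a positive system. Hence the entries of $DZ=\sum_{n\ge N}w_nx^n$ lie in $\mathcal S'$. Dividing the coefficients successively by $n,n-k,\dots,n-K+k$ and adding the first terms of $f$, we get $f\in\mathcal S'$. ∎

## III. Behaviour at infinity

We recall the Hukuhara–Turrittin theorem [12, §19]. In a sector about any given ray, and for large $|x|$, a system $\theta Z=BZ$ with rational coefficients has a fundamental matrix
$$X=T(x)\,x^J\,\operatorname{diag}\bigl(e^{Q_k(x)}\bigr).\tag{4}$$
The *exponential parts* $Q_k$ are polynomials in some $x^{1/p}$, without constant term. The matrix $J$ is a constant upper Jordan matrix with diagonal $(\lambda_k)$, and $Q_k$ is the same throughout each Jordan block. Both $T$ and $T^{-1}$ have asymptotic expansions in $\mathbb C((x^{-1/p}))$. Taking for $T$ a multisum of its expansion [13, Chap. 7], we may assume that entries with zero expansion vanish identically. Until Section VII, the ray is the positive axis.

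**Notation 2.** Let $\mathcal R$ be the algebra of functions of the form $r(\log z)+O(|z|^{-\delta})$ in some sector $|\arg z|\le\delta$, with $r$ rational and finite at infinity. Its elements have a limit at infinity, and those with nonzero limit are invertible.

From now on, a *monomial* is a function $M=e^{Q}z^\lambda(\log z)^m$, with $Q$ as in (4), $\lambda\in\mathbb C$ and $m\in\mathbb Z$. Its *exponent* is $e=\theta Q+\lambda\in\mathbb C[z^{1/p}]$. We call $e$ *negative* if its leading coefficient has negative real part.

We have
$$M\in\mathcal R\iff e\text{ is negative, or }e=0\text{ and }m\le0.\tag{5}$$
Only the case of a purely imaginary leading coefficient needs comment. If $\deg e>0$, then $M$ is unbounded on one side of the axis. If $\deg e=0$, then $M$ is neither $O(|z|^{-\delta})$ nor equivalent to a multiple of a power of $\log z$.

Each nonzero entry in column $k$ of (4) is a monomial times an invertible element of $\mathcal R$. Its exponent differs from $e_k:=\theta Q_k+\lambda_k$ by a rational number.

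**Lemma 2.** *Suppose that $y(x)>0$ for large $x$. Then (B) is equivalent to $V_y\subset y\mathcal R$. Assume that this holds, and let $y=\ell u$, where $\ell$ is a rational row and $\theta u=Bu$ is a system equivalent to the minimal equation. Then (4) can be chosen so that $t=\ell T$ is bounded and, for some real $e_*$ among the $e_k$, each $e_k-e_*$ is zero or negative. Moreover, $e_*$ is the exponent of the factor $e^Qz^\lambda$ in (B).*

*Proof.* Clearly (B) implies $V_y\subset y\mathcal R$. Assume the latter. The entries $t_k$ belonging to a Jordan block cannot all have zero expansion, because a solution $Z$ is recovered rationally from $\ell Z$ and its derivatives. Shift the eigenvalue of each block by a multiple of $1/p$, rescaling $T$ accordingly, so that these $t_k$ are bounded and do not all tend to $0$.

The entries of $\ell X$ are now
$$y_k=e^{Q_k}z^{\lambda_k}\bigl(\pi_k(\log z)+O(|z|^{-\delta})\bigr).$$
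For the last index $k$ of a block, the polynomial $\pi_k$ is nonzero, and the other polynomials of the block are its derivatives. Among these last solutions, let $y_*$ be one of largest order of magnitude on the axis.

Then $y=O(|y_*|)$, so $y_*/y$ is invertible in $\mathcal R$. As $y>0$, the exponent $e_*$ of $y_*$ is real. Also $y_k/y_*\in\mathcal R$. By (5), either $e_k-e_*$ is negative, or it is zero and $\deg\pi_k\le\deg\pi_*$. Condition (B) follows by linearity. ∎

The next lemma plays the role of the Perron–Frobenius theorem.

**Lemma 3.** *Let $B$ be rational and Metzler for large $x$, and let $Z$ be a solution of $\theta Z=BZ$ that is positive for large $x$. Then $\tilde Z_i/Z_i\in\mathcal R$ for every solution $\tilde Z$ and every $i$.*

*Proof.* The matrices $X(x')X(x)^{-1}$ are nonnegative for large $x\le x'$. Hence, for any positive solution $W$,
$$\tilde Z_i(x')/W_i(x')\in\operatorname{conv}\{\tilde Z_j(x)/W_j(x)\}_j.\tag{6}$$
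In particular, $\tilde Z_i=O(Z_i)$. Let $M_i$ be the real monomial with $M_i\asymp\max_k|X_{ik}|$ on the axis. It follows that $Z_i\asymp M_i$.

We first find a positive solution that does not oscillate. Put $\varphi_k=\operatorname{Im}(Q_k+\lambda_k\log x)$, so that $X_{ik}/M_i=\gamma_{ik}e^{\mathrm i\varphi_k}+o(1)$ with constants $\gamma_{ik}$. Write $Z=Xc$. When $\varphi_k\ne0$, the integral $\int^xe^{\mathrm i\varphi_k}\,dt/t$ is bounded. Averaging $Z_i/M_i$ with respect to $dx/x$ therefore gives $\sum_{\varphi_k=0}c_k\gamma_{ik}>0$. Consequently, for the solution
$$W_i=\operatorname{Re}\sum_{\varphi_k=0}c_kX_{ik},$$
each $W_i/M_i$ has a positive limit.

Now fix $k$ with $\varphi_k\neq0$. There are a real monomial $M$ and constants $\gamma_i$, not all zero, such that
$$X_{ik}/W_i=Me^{\mathrm i\varphi_k}(\gamma_i+o(1))\quad\text{for all }i.$$
By (6), $M$ is bounded. We claim that its exponent $e$ is nonzero and has degree at least $\deg\theta\varphi_k$.

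Otherwise, $\theta M/M=o(|\theta\varphi_k|)$. Given $\alpha>0$, choose $x'>x$ with $|\varphi_k(x')-\varphi_k(x)|=\alpha$. Then $M(x')/M(x)\to1$ as $x\to\infty$, and (6) gives $e^{\pm\mathrm i\alpha}\gamma_i\in\operatorname{conv}\{\gamma_j\}$, with a fixed sign. This holds for all $\alpha>0$, which is impossible when $|\gamma_i|$ is maximal. The claim is proved, and $e$ has negative leading coefficient since $M$ is bounded.

If $X_{ik}\neq0$, the exponent of $X_{ik}/M_i$ has imaginary part $\theta\varphi_k$, and its real part is at most $e$ for large $x$. By the claim, this exponent is negative, so $X_{ik}/M_i\in\mathcal R$. If instead $\varphi_k=0$, a nonzero $X_{ik}/M_i$ is bounded and has a real exponent, so it again lies in $\mathcal R$. Thus $\tilde Z_i/M_i\in\mathcal R$ for all $\tilde Z$, and $Z_i/M_i$ is invertible in $\mathcal R$. ∎

## IV. The obstruction

Lemma 3 constrains $F$ and $G$. We pass to their quotient by differential Galois theory, for which we refer to [13, Chap. 1].

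Let $y$, $F$ and $G=Fy$ be nonzero, entire and D-finite. Let $\mathbb K$ be the Picard–Vessiot field over $\mathbb C(x)$ generated by $V_F$ and $V_G$. Let $\mathcal G$ be its Galois group, with identity component $\mathcal G^\circ$.

**Lemma 4.** *For $f\in\{F,G,y\}$, the space $V_f$ is spanned by the orbit $\mathcal G^\circ f$.*

*Proof.* The span of $\mathcal Gf$ lies in $V_f$. The monic operator with this kernel is $\mathcal G$-invariant, so its coefficients are rational. By minimality, the span is $V_f$.

The monodromy group $\mathcal H\subset\mathcal G$ fixes the entire function $f$. The subgroup $\mathcal G^\circ\mathcal H$ is closed and of finite index. Its fixed field consists of single-valued algebraic functions, and hence equals $\mathbb C(x)$. Thus $\mathcal G=\mathcal G^\circ\mathcal H$ and $\mathcal Gf=\mathcal G^\circ f$. ∎

**Proposition 2.** *If $F,G\in\mathcal S$, then $y$ satisfies (A) and (B).*

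*Proof.* By Proposition 1, $F$ is a coordinate of a solution of (3) with nonnegative coefficients. After we discard the zero coordinates, this solution is positive on $(0,\infty)$. Every $\tilde F\in V_F$ is the corresponding coordinate of a solution of the same system. So $\tilde F$ is holomorphic on the Riemann surface of the logarithm, and grows at most polynomially in sectors at $0$. By Lemma 3, $\tilde F/F\in\mathcal R$. The same holds for $G$.

Let $\mathcal A$ be the $\mathbb C$-algebra generated by the ratios $\tilde F/F$ and $\tilde G/G$, with $\tilde F\in V_F$ and $\tilde G\in V_G$. An element $\xi$ of the Lie algebra of $\mathcal G$ acts on $\mathbb K$ as a derivation that preserves $V_F$, $V_G$ and $V_y$. We have
$$\xi\Bigl(\frac{\tilde F}F\Bigr)=\frac{\xi\tilde F}F-\frac{\tilde F}F\,\frac{\xi F}F,\qquad\frac{\xi y}y=\frac{\xi G}G-\frac{\xi F}F,$$
and similarly for $\tilde G/G$. Hence $V_y\cap y\mathcal A$ is stable under the Lie algebra, and therefore under $\mathcal G^\circ$. It contains $y$, so $V_y\subset y\mathcal A$ by Lemma 4.

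Since $F$ and $G$ do not vanish on $(0,\infty)$, this gives (A). Since $\mathcal A\subset\mathcal R$, Lemma 2 gives (B). ∎

## V. Invariant cones

We now assume (A) and (B). We shall use the Poincaré–Pólya theorem [14]: if a real polynomial $r$ is positive on $[0,\infty)$, then for large $N$ all the coefficients of $(1+x)^Nr$, up to its degree, are positive.

We begin with three reductions. First, by (A) and this theorem, there is a polynomial $q_0$ with positive coefficients such that the elements of $q_0V_y$ have no poles on the Riemann surface of the logarithm. It suffices to treat $x^{-v}q_0y$, where $v$ is the valuation of $y$. We may thus assume that there are no poles and that $y(0)>0$.

Second, the $\mathbb R[x]$-module generated by all the $\theta^jy$ is finitely generated. To see this, let $d=\dim V_y$, and use the minimal equation to write $\theta^j\tilde y=\sum_{k<d}r_{jk}\theta^k\tilde y$ on $V_y$, with $r_{jk}\in\mathbb R(x)$. By Fuchs' criterion, the $r_{jk}$ have no pole at $0$. At any other point, Cramer's rule bounds their pole orders by the order of vanishing of the Wronskian. So they have a common denominator. A basis of the module is a vector $u$ of $d$ real entire functions such that
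$$\theta u=Bu,\qquad y=\ell u,\qquad B\text{ and }\ell\text{ polynomial}.\tag{7}$$

Third, we apply Lemma 2 to (7) and then replace $x$ by $x^p$. This preserves (7) and the conclusions of the lemma, and it removes the ramification from (4). The substitution will be undone in Section VI.

**Notation 3.** For a matrix $H(x)$ with $d$ columns, put $\nabla H=\theta H+HB$. Then $\theta(HZ)=(\nabla H)Z$ whenever $\theta Z=BZ$. A *frame* on an interval is a triple $(H,A,c)$ of smooth real matrices, with $H$ of rank $d$, such that
$$\nabla H=AH,\qquad\ell=cH,\qquad Hu>0,\qquad c>0,\qquad A_{ij}>0\ \ (i\ne j).\tag{8}$$

Geometrically, $\{v:H(x)v\ge0\}$ is a moving polyhedral cone that contains $u(x)$ and that solutions cannot leave.

**Lemma 5.** *There is a frame on some $[x_0,\infty)$ whose entries have termwise differentiable asymptotic expansions in $\mathbb R((1/x))$. The entries of $c$ and the off-diagonal entries of $A$ are at least $\delta x^{-2}$, and $\|Hv\|\ge x^{-C}\|v\|$ for all $v$.*

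*Proof.* Let $M=e^Qx^\lambda$ be the factor in (B), let $m=\deg\pi_y$, and put $\nabla_*=\nabla-e_*$. The rows $w_k$ of $T^{-1}$ satisfy $\ell=\sum t_kw_k$ and
$$\nabla_*w_k=(e_k-e_*)w_k+\nu_kw_{k+1},$$
where $\nu_k=1$ inside a Jordan block and $\nu_k=0$ at its end. Define
$$\tau_0=\sum_{e_k=e_*}t_k(\infty)\,w_k,\qquad\tau_j=\nabla_*^j\tau_0.$$
For every solution $Z$, we have $\tau_jZ=M\,\pi_{\ell Z}^{(j)}(\log x)$. Hence the $\tau_j$ are real, $\tau_{m+1}=0$, and $\tau_ju\ge\delta M$ for $j\le m$ and large $x$.

Next, replace $w_k$ by $w_k/x$ whenever $e_k=e_*$. We obtain
$$\nabla_*w_k=a_kw_k+\nu_kw_{k+1},\qquad\ell=\tau_0+\sum_ks_kw_k,\qquad w_ku=o(M).$$
Here the $s_k$ are bounded, and every $a_k$ is a polynomial that is negative in the sense of Notation 2.

Let $\zeta=e^{2\pi\mathrm i/n}$. As $n$ grows, the open cone spanned by $\zeta-1$ and $\bar\zeta-1$ exhausts the open left half-plane. So, for large $n\ge3$ and small $\varepsilon>0$,
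$$a_k+\varepsilon=b_k^+(\zeta-1)+b_k^-(\bar\zeta-1),$$
where the $b_k^\pm$ are real polynomials, positive for large $x$. Rescale the $w_k$ by constants so that $\nu_k\in\{0,\varepsilon\}$ and $|s_k|\le1/(4d)$.

For $\omega^n=1$, set $h_{k,\omega}=\tau_0+\operatorname{Re}(\omega w_k)$. The mean of these rows over $\omega$ is $\tau_0$. Direct computation gives
$$\nabla_*h_{k,\omega}=\tau_1+b_k^+(h_{k,\zeta\omega}-h_{k,\omega})+b_k^-(h_{k,\bar\zeta\omega}-h_{k,\omega})+\varepsilon(h'-h_{k,\omega}),$$
where $h'=h_{k+1,\omega}$ if $\nu_k=\varepsilon$, and $h'=\tau_0$ otherwise. It also gives
$$\ell=\frac1{dn}\sum_{k,\omega}\bigl(1+2d\operatorname{Re}(\bar\omega s_k)\bigr)h_{k,\omega},\qquad w_k=\frac2n\sum_\omega\bar\omega\,h_{k,\omega}.\tag{9}$$
Let $H_0$ have rows $h_{k,\omega}$ and $\tau_1,\dots,\tau_m$, and let $\mathbf 1$ be the column of ones. For large $x$, we have shown that $\nabla_*H_0=A_0H_0$ with $A_0$ Metzler and $A_0\mathbf 1\ge0$, and that $\ell=c_0H_0$ with $c_0\ge0$ and $c_0\mathbf 1=1$.

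It remains to make the inequalities strict. Write $\tau=\tau_0+\dots+\tau_m=\sigma H_0$, with a constant row $\sigma>0$, and set $H=H_0-x^{-2}\mathbf 1\tau$. Since $\nabla_*\tau=\tau-\tau_0$,
$$\nabla_*H=A_0H+x^{-2}\bigl((A_0\mathbf 1)\tau+\mathbf 1(\tau+\tau_0)\bigr),\qquad H_0=\Bigl(I+\frac{\mathbf 1\sigma}{x^2-\sigma\mathbf 1}\Bigr)H.$$
These identities provide $A$ and $c$ with the stated lower bounds. We have $Hu>0$ for large $x$, because $H_0u\ge\delta M$ and $x^{-2}\tau u=o(M)$. Finally, (9) expresses the rows of $T^{-1}$ as polynomially bounded combinations of those of $H$, which gives the bound on $\|Hv\|$. ∎

**Lemma 6.** *There is a frame on $(0,\infty)$ that agrees with the previous one for large $x$ and has the following properties. The matrices $A$, $c$, $Hu$ and, for some integer $K$, $x^KH$ are smooth on $[0,\infty)$. The inequalities in (8) remain strict at $0$. Near $0$, we have $\|Hv\|\ge\delta\|v\|$.*

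*Proof.* Normalize the rows of $H$ by $p_i=H_i/(H_iu)$, and put $o=\ell/y$. On $[x_0,\infty)$, the relations (8) become
$$p_iu=1,\qquad o=\sum_j\kappa_jp_j,\qquad\nabla p_i=\sum_{j\ne i}b_{ij}(p_j-p_i),\tag{10}$$
with $\kappa_j>0$, $\sum\kappa_j=1$ and $b_{ij}>0$.

We first extend these data to $[0,\infty)$, without regard to the sign of $b_{ij}$. As $\ell u>0$, the vector $u$ does not vanish there. Let the rows of $W(x)$ be a smooth basis of its annihilator, and write $p_i=o+v_iW$. Compose the $v_i$ and $\kappa_j$ with a smooth map $[0,\infty)\to[x_0,\infty)$ that is the identity for large $x$. The resulting $p_i$ still span $\mathbb R^d$ and satisfy the first two relations in (10).

For each $i$, the differences $p_j-p_i$ span the annihilator of $u$, which contains $\nabla p_i$ and $\nabla o$. A partition of unity therefore gives smooth $b_{ij}$ and $b'_{ij}$ on $[0,\infty)$ such that (10) holds and
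$$\nabla o=\sum_{j\ne i}b'_{ij}(p_j-p_i).$$
We can keep the $b_{ij}$ unchanged, hence positive, on some $[x_1,\infty)$.

Choose an integer $K$ with $K\kappa_j>|b_{ij}|+|b'_{ij}|$ on $[0,x_1]$. Let $k(x)\in[0,K]$ be smooth, equal to $K$ on $[0,x_1]$ and to $0$ on $[x_1+\varepsilon,\infty)$. Set
$$\rho(x)=\exp\int_x^\infty k(t)\,\frac{dt}t,\qquad\hat p_i=o+\rho\,(p_i-o).$$
Then $\hat p_iu=1$, $o=\sum\kappa_j\hat p_j$, and
$$\nabla\hat p_i=\sum_{j\ne i}\bigl(b_{ij}-(1-\rho^{-1})\,b'_{ij}+k\kappa_j\bigr)(\hat p_j-\hat p_i).$$
These coefficients are positive on $[0,x_1]$ by the choice of $K$. For small $\varepsilon$, they are also positive on $[x_1,x_1+\varepsilon]$, where $\rho$ is close to $1$.

Near $0$, $\rho$ is a constant multiple of $x^{-K}$, and the $p_i$ are bounded combinations of the $\hat p_j$. We can thus take $\phi_i\hat p_i$ as the new rows, where $\phi_i$ is smooth and positive on $[0,\infty)$ and equals $H_iu$ for large $x$. ∎

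Since all the inequalities are strict, the frame can be made rational.

**Proposition 3.** *There is a vector $g$ of entire functions in the $\mathbb R[x,x^{-1}]$-span of the entries of $u$ such that*
$$g(0)>0,\qquad\theta g=Ag,\qquad y=cg.$$
*Here $A$ and $c$ are rational and finite on $[0,\infty)$, and $c$ and the off-diagonal entries of $A$ are positive there.*

*Proof.* Let $s=x/(1+x)$ and $\varpi=s(1-s)$, so that $\theta=\varpi\,d/ds$. Each entry $f$ of the frame of Lemma 6, multiplied by a power of $\varpi$, is a smooth function of $s\in[0,1]$. Given $N$ and $\eta>0$, Hermite interpolation at the endpoints followed by Weierstrass approximation gives a rational function $f_1$, with finite poles only at $x=0$ and $x=-1$, such that
$$|f-f_1|+|\theta(f-f_1)|\le\eta\varpi^N\quad\text{on }(0,\infty).$$

This defines $H_1$, $A_1$ and $c_1$. For large $N$ and small $\eta$, the left inverse $H_1^+=(H_1^{\mathsf T}H_1)^{-1}H_1^{\mathsf T}$ exists on $(0,\infty)$ and is $O(\varpi^{-C})$, with constants independent of $N$ and $\eta$. Put
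$$A_2=A_1+(\nabla H_1-A_1H_1)H_1^+,\qquad c_2=c_1+(\ell-c_1H_1)H_1^+.$$
Then $\nabla H_1=A_2H_1$ and $\ell=c_2H_1$ exactly, while $A_2-A$ and $c_2-c$ are $O(\eta\varpi^{N-C})$. The entries that must stay positive were at least $\delta(1+x)^{-2}$. So they do stay positive on $[0,\infty)$ when $N$ is large and $\eta$ is small.

For large $N$, the meromorphic vector $H_1u$ has the same positive limit at $0^+$ as $Hu$. Take $g=(1+x)^rH_1u$, with $r$ large. The scalar factor only rescales $c_2$ and changes the diagonal of $A_2$. ∎

## VI. The auxiliary and modified series

We must still pass from rational functions with positive values to polynomials with nonnegative coefficients. Simply clearing denominators would put a polynomial in front of $\theta g$, and bring subtractions back into the recurrence. We double the size of the system instead.

**Proposition 4.** *In the setting of Section V, there are polynomials $q,P$ with nonnegative coefficients and $q(0)>0$ such that $qe^Py\in\mathcal S$.*

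*Proof.* Let $\mathcal M$ be the $\mathbb R[x]$-module generated by all the $\theta^kg_i$. It lies in $x^{-r}\sum_j\mathbb R[x]u_j$ for some $r$, so it is finitely generated. We first enlarge $g$ so that its entries generate $\mathcal M$.

Every element of $\mathcal M$ is a combination of the $g_j$ with rational coefficients that are finite on $[0,\infty)$. Let $\mathcal P$ be the set of combinations whose coefficients are moreover all positive there. If $f\in\mathcal P$ and $f'\in\mathcal M$, then $f'+\mu f\in\mathcal P$ for $\mu=N(1+x)^N$ with $N$ large.

Adjoin to $g$ the functions $f'+\mu\sum g_j\in\mathcal P$, where $f'$ runs through generators of $\mathcal M$. They are entire and positive at $0$. An element of $\mathcal P$ stays in $\mathcal P$ when we subtract $\eta(1+x)^{-C}$ times each new entry, for small $\eta$ and large $C$. So it is a combination of all the entries, old and new, with positive coefficients. After increasing $\mu$, the operator $\theta+\mu$ maps every entry into $\mathcal P$. The enlarged vector therefore satisfies
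$$(\theta+\mu)g=Ag=A^\circ g,\qquad y=cg,$$
where all the entries of $A$ and $c$ are rational, finite and positive on $[0,\infty)$, and $A^\circ$ is a polynomial matrix with no sign condition.

By the Poincaré–Pólya theorem, there is a polynomial $q$ such that $q$ and the entries of $qA$ and $qc$ are polynomials of degree at least $\deg A^\circ$ with all their coefficients positive. Let $E=\mathbf 1\mathbf 1^{\mathsf T}$ and $h=qg-\varepsilon Eg$. For any polynomial $\psi$,
$$(\theta+\mu+\psi q)\begin{pmatrix}g\\h\end{pmatrix}=\mathbf A\begin{pmatrix}g\\h\end{pmatrix},\qquad\mathbf A=\begin{pmatrix}A^\circ+\varepsilon\psi E&\psi I\\qA+(\theta q)I-\varepsilon EA^\circ&\psi qI\end{pmatrix}.$$
Choose $\varepsilon>0$ so small that $h(0)>0$ and the lower left block has nonnegative coefficients. Then choose $\psi$, of degree at least $\deg A^\circ$, with positive coefficients so large that the same is true of the upper left block.

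Let $\kappa=(\mu+\psi q)(0)$, and define $P$ by $\theta P=\mu+\psi q-\kappa$ and $P(0)=0$. The entire vector $Z=e^P\binom gh$ solves the positive system $\theta Z=(\mathbf A-\kappa I)Z$. At the origin, this reads $\mathbf A(0)Z(0)=\kappa Z(0)$. As $Z(0)>0$, the spectral radius of $\mathbf A(0)$ is $\kappa$. Hence $((n+\kappa)I-\mathbf A(0))^{-1}\ge0$ for all $n\ge1$, and by induction $Z$ has nonnegative coefficients. Proposition 1 now gives $qe^Py=(qc)\,e^Pg\in\mathcal S$. ∎

*Proof of Theorem 1.* Necessity is Proposition 2. For sufficiency, recall the substitution made in Section V. Proposition 4 gives $\hat F(t)\,y(t^p)=\hat G(t)$, where $\hat F=qe^P$ and $\hat G$ lie in $\mathcal S$. Keeping the terms whose exponents are multiples of $p$, we get $Fy=G$ with
$$F=\sum\hat F_{pn}x^n,\qquad G=\sum\hat G_{pn}x^n,\qquad F(0)>0.$$
These series lie in $\mathcal S$, as one sees by multiplying $p$ consecutive matrices in (2). Undoing the first reduction multiplies $F$ by $q_0$ and $G$ by $x^v$, which preserves the stated form. ∎

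## VII. Forward instability

A recurrence may contain subtractions and still be stable. We now show that this cannot happen when $y$ is exponentially smaller than another solution of its minimal equation. No positivity is assumed in this section.

We use the Perron–Kreuser theorem [15], [16, App. B] in the following form. Consider a recurrence $\sum a_{ij}(n-i)^ju_{n-i}=0$ and a number $\rho>0$. Let $\chi(x,s)$ be the sum of the terms $a_{ij}x^is^j$ for which $i+\rho j$ is maximal. If $\chi(x,1)$ has $\nu$ roots of modulus $R>0$, counted with multiplicity, then there is a $\nu$-dimensional space of solutions, for large $n$, whose nonzero elements satisfy
$$\limsup\bigl(|u_n|\,n!^{1/\rho}\bigr)^{1/n}=1/R.$$

**Theorem 2.** *Let $y$ and $F$ be nonzero entire D-finite functions, and let $G=Fy$. Fix a nontrivial linear recurrence with polynomial coefficients that $(G_n)$ satisfies for large $n$. There is a constant $C$ such that all sequences $(u_n)$ satisfying it for large $n$, outside a proper subspace, obey*
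$$|F(x)\,\tilde y(x)|=O\Bigl(x^C\sum_n|u_n|x^n\Bigr),\qquad x\to+\infty,$$
*for every $\tilde y\in V_y$. The sum may be infinite.*

*Proof.* Order exponential parts by their real parts at $+\infty$, and then by their imaginary parts. Let $Q_F$ and $Q_y$ be the largest ones for the minimal equations of $F$ and $y$, and put $Q=Q_F+Q_y$. Then $F\tilde y=O(x^Ce^{\operatorname{Re}Q})$.

Embed $\mathbb K$ in the fraction field of the ring of formal solutions at infinity, which is an integral domain graded by the exponential parts [13, §3.2]. By Lemma 4, the $\sigma\in\mathcal G^\circ$ for which $\sigma F$ does not involve $e^{Q_F}$ form a proper closed subset. The same holds for $y$. As $\mathcal G^\circ$ is irreducible, some $\sigma$ avoids both subsets, and then $\sigma G=\sigma F\cdot\sigma y$ involves $e^Q$. Thus $Q$ is an exponential part of every equation satisfied by $G$.

The theorem is trivial if $\operatorname{Re}Q$ is bounded above, or if some solution of the recurrence has a generating series that is not entire. We exclude both cases. There is an operator $L=\sum a_{ij}x^i\theta^j$ such that $(u_n)$ is a solution exactly when $LU$ is a polynomial, where $U=\sum u_nx^n$. Among these series, let $\mathcal U$ be a complement of the polynomials. It has finite dimension. Multiplying $L$ on the left by $\theta(\theta-1)\cdots(\theta-N)$ does not change the recurrence for large $n$, so we may assume that $L$ annihilates $G$ and $\mathcal U$.

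Let $\rho>0$ be the largest degree of the exponential parts $Q_k$ of $L$, and let $\tau$ be the largest modulus of their coefficients of $x^\rho$. For $0\le\varphi<2\pi$, call the pair $(\varphi,k)$ *critical* if $Q_k(re^{\mathrm i\varphi})\sim\tau r^\rho$.

By the Newton polygon of $L$, the nonzero limits of $\rho\,Q_k(re^{\mathrm i\varphi})/r^\rho$ are the nonzero roots of $\chi(e^{\mathrm i\varphi},s)$, with multiplicities. Moreover, $\chi(Re^{\mathrm i\varphi},1)$ equals $\chi(e^{\mathrm i\varphi},R^{-\rho})$ times a power of $R$. So the number $\nu$ of critical pairs is the number of roots of $\chi(x,1)$ of modulus $(\rho\tau)^{-1/\rho}$. By the Perron–Kreuser theorem, $\mathcal U$ has a $\nu$-dimensional subspace $\mathcal U'$ whose nonzero elements have order $\rho$ and type $\tau$.

For $U\in\mathcal U$, expand the vector $(U,\theta U,\dots)$ on the fundamental matrix (4) of the companion system in direction $\varphi$. Let $c_{\varphi,k}(U)$ be its coordinates. If all the critical coordinates vanish, then near each direction $U=O(e^{(\tau-\varepsilon)|z|^\rho})$ for some $\varepsilon>0$. By compactness, $U$ then has type less than $\tau$. The critical coordinates thus define an injective, hence bijective, map $\mathcal U'\to\mathbb C^\nu$. In particular, none of them vanishes identically on $\mathcal U$.

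Some critical pair satisfies $\operatorname{Re}Q_k(re^{\mathrm i\varphi})\ge\operatorname{Re}Q(r)$ for large $r$. Indeed, if $Q\sim\tau x^\rho$ we take $Q$ itself in direction $0$, and otherwise any critical pair will do. Suppose that $c_{\varphi,k}(U)\ne0$ for this pair. Since $z^{-J}T^{-1}$ is polynomially bounded, (4) gives
$$e^{\operatorname{Re}Q(r)}=O\Bigl(r^C\max_{j<\operatorname{ord}L}|\theta^jU(re^{\mathrm i\varphi})|\Bigr)=O\Bigl(r^C\sum_n(n+1)^C|u_n|r^n\Bigr).$$
Take $r=x\exp(-x^{-\rho})$. Then $Q(r)=Q(x)+O(1)$, and $(n+1)^Cr^n=O(x^{C\rho}x^n)$ uniformly in $n$. The estimate follows. Adding a polynomial to $U$ does not affect it, because $e^{\operatorname{Re}Q}$ grows faster than any power of $x$. ∎

Taking $y=\operatorname{Ai}$ and $\tilde y=\operatorname{Bi}$, we obtain the following.

**Corollary 1.** *Let $F$ be nonzero, entire and D-finite, and let $G=F\cdot\operatorname{Ai}$. For any recurrence as in Theorem 2, the solutions outside a proper subspace satisfy*
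$$\sum_n|u_n|x^n\ge x^{-C}e^{\frac43x^{3/2}}\,|G(x)|\qquad\text{for large }x.$$

A perturbation of size $2^{-t}$ in the initial values adds a sequence $2^{-t}u_n$ to the computed coefficients, even if all later operations are exact. For a generic perturbation, the errors on the terms therefore add up, in absolute value, to a loss of at least $\frac43\log_2(e)\,x^{3/2}-O(\log x)$ bits.

The constant $\frac43$ is best possible, since it is attained for $F=1$. It is also attained by the auxiliary series of [3]. There, the dominant solutions of (1) have sums of size $e^{2x^{3/2}}$ and $G$ has size $e^{\frac23x^{3/2}}$, up to powers of $x$. No other entire D-finite auxiliary series would have improved on this.

## VIII. Outlook: Towards small subtraction-free schemes?

Theorem 1 settles existence. Two further matters must be addressed before it yields competitive algorithms.

(i) *Size.* We have not bounded the dimension of the recurrence or the degree of $P$. The latter governs the number of terms to be summed, and in our construction the order of $F$ may be much larger than that of $y$. It would be useful to know when the two orders can be equal.

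(ii) *Effectivity.* Condition (A) and the exponents in (B) depend only on the minimal equation. The dominance of the particular solution $y$ also requires a connection constant to be nonzero. This can be certified numerically when it is true, but we do not claim a decision procedure.

## References

[1] I. A. Stegun and R. Zucker, *Automatic computing methods for special functions*, J. Res. Nat. Bur. Standards 74B (1970), 211–224.

[2] W. Gawronski, J. Müller and M. Reinhard, *Reduced cancellation in the evaluation of entire functions and applications to the error function*, SIAM J. Numer. Anal. 45 (2007), 2564–2576.

[3] S. Chevillard and M. Mezzarobba, *Multiple-precision evaluation of the Airy Ai function with reduced cancellation*, 21st IEEE Symposium on Computer Arithmetic (2013), 175–182; arXiv:1212.4731.

[4] J. Berstel, *Sur les pôles et le quotient de Hadamard de séries N-rationnelles*, C. R. Acad. Sci. Paris Sér. A 272 (1971), 1079–1081.

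[5] M. Soittola, *Positive rational sequences*, Theoret. Comput. Sci. 2 (1976), 317–322.

[6] C. A. O'Cinneide, *Characterization of phase-type distributions*, Stochastic Models 6 (1990), 1–57.

[7] I. Horváth and M. Telek, *A constructive proof of the phase-type characterization theorem*, arXiv:1502.00521.

[8] J. M. van den Hof, *Realization of continuous-time positive linear systems*, Systems Control Lett. 31 (1997), 243–253.

[9] A. Ibrahim and B. Salvy, *Positivity proofs for linear recurrences through contracted cones*, arXiv:2412.08576.

[10] N. Dmitriev and E. Dynkin, *On characteristic roots of stochastic matrices*, Izv. Akad. Nauk SSSR Ser. Mat. 10 (1946), 167–184.

[11] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, 2002.

[12] W. Wasow, *Asymptotic Expansions for Ordinary Differential Equations*, Wiley, 1965.

[13] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer, 2003.

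[14] G. Pólya, *Über positive Darstellung von Polynomen*, Vierteljschr. Naturforsch. Ges. Zürich 73 (1928), 141–145.

[15] P. Kreuser, *Über das Verhalten der Integrale homogener linearer Differenzengleichungen im Unendlichen*, thesis, Tübingen, 1914.

[16] J. Wimp, *Computation with Recurrence Relations*, Pitman, 1984.
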